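# Which Concepts Survive Diffusion Noise, and When Is a Prompt an Intervention? A Max-Flow Law for Discrete Latent Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models appear to generate abstract concepts first and details later. Kong et al. (2024) proposed a causal explanation: concepts are discrete variables in a latent directed acyclic graph (DAG), and each noise level exposes part of that graph. They left guarantees open. We give guarantees, with converses, for every DAG in which each variable has boundedly many ancestors. Give each variable capacity one, and give each observed token an outlet whose capacity is its signal-to-noise ratio. For generic mechanisms, the maximum flow out of a concept equals, up to constants, the error exponent for recovering it from the noisy image. We also prove that no feature beyond the visible concepts survives the noise, so denoising identifies the hierarchy level by level. Finally, we give necessary and sufficient graphical conditions for a prompt, switched on during generation, to act as conditioning, as a causal intervention, or not at all. Under the intervention condition, an exact diffusion model of purely observational data samples from interventional distributions, even when the confounders are never labeled.

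## 1 Introduction

Kong et al. [1] model the concepts in an image as discrete latent variables in a causal hierarchy, and use this model to interpret latent diffusion. In their account, the denoiser at a given noise level estimates a set of latent concepts, and more noise selects higher concepts. They also propose a way to read the causal graph out of a trained model. One ranks concepts by the last step at which a prompt for them still works, and then treats changes of prompt as interventions. Later work builds on this interpretation [2] and studies prompt switching empirically [3].

The authors of [1] present this account as an intuition and list guarantees for diffusion as an open problem. There are reasons for doubt. A general DAG has no levels. Isotropic noise does not refer to the direction of an edge. A prompt is trained as a conditioning variable, and conditioning differs from intervening. We therefore ask:

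> *Which concepts does a diffusion model represent at each noise level, and when does a prompt intervene on them?*

We answer both parts with one graph quantity, the *concept flow* $\kappa_t(v)$. It combines two ideas that are separate in [1]: separating sets, which drive their identification theory, and noise levels, which drive their reading of diffusion. Our contributions are as follows.

- **A max-flow law.** The error of recovering a concept is exponential in its flow, with upper and lower bounds that do not depend on the size of the model (Theorem 4.2). We assume no tree structure, layers, pure children or absence of triangles.
- **Identification by denoising.** Every feature that survives the noise is close to a function of the visible concepts (Theorem 4.3). At a noise level that splits the graph, the image distribution therefore identifies its upper part (Corollary 4.4).
- **Interventions from prompt timing.** Asymptotically, a soft prompt on $v$ is an intervention if and only if $v$ has vanishing flow and all its parents have diverging flow (Theorem 5.1). We characterize the graphs in which such a moment exists. On these graphs, prompt schedules produce joint interventions, and the last-effective-step test of [1] orients edges correctly (Theorem 5.2). On other graphs that test can reverse an edge.

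## 2 Related Work

**Latent variable identification.** Discrete latent causal models have been identified through mixture oracles, rank constraints and tensor decompositions [1, 4–7]. These results do not say what a denoiser represents. Our block identification is closest to the results for data augmentation [8] and masked autoencoders [9]. There the retained variables are shared exactly between two views. Gaussian noise preserves no variable exactly, so the retained set must be derived quantitatively.

**Hierarchy in diffusion.** Sclocchi et al. [10] analyze a random tree grammar by belief propagation and a mean-field approximation; see also [11]. Biroli et al. [12] study when a trajectory commits to a class. Li and Chen [13] prove critical windows for separated mixtures, including nested Gaussian mixtures. Li, Karan and Chen [14] bound such windows in general through distances between noised subpopulations. We obtain two-sided bounds from the causal graph alone, for concepts that overlap and interact.

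**Information flow in networks.** Reconstruction has been studied on trees [15], through percolation upper bounds on DAGs [16], and on random DAGs [17]. The closest analogue of Theorem 4.2 is due to Ling and Scarlett [18], who obtain max-flow error exponents with designed relay protocols over many channel uses. Random relay maps are also known to approach cut-set bounds on capacity [19]. In our setting each variable is sampled once, nothing is designed, and the other concepts interfere.

**Causal generation.** Diffusion-based causal models such as [24] start from a supplied graph. Our analysis of prompts uses the adjustment formula [20], propensity scores [21] and inverse-probability weights [22]. Recovering a confounder from its many effects is the idea behind the deconfounder [23]. We show that an ordinary sampler performs such an adjustment by itself, and determine when the adjustment is valid.

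## 3 Diffusion on Discrete Hierarchical Models

**Data-generating process.** Let $\mathcal G$ be a finite DAG on $V$. Write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. The last two include the node itself and extend to sets by union. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$. The concepts $z_v\in\Omega_v$ have law
$$P(z)=\prod_{v\in V}\theta_v(z_v\mid z_{\mathrm{Pa}(v)}).$$
A set $D\subseteq V$ of *tokens* contains all leaves and possibly other nodes. As in [1, Section 6], diffusion acts on Euclidean embeddings $x_i=e_i(z_i)$ of the tokens. We call $x=(x_i)_{i\in D}$ the image.

**Noise.** At signal-to-noise ratio $t\in[0,\infty)^D$, the noisy image is
$$y_i=\sqrt{t_i}\,x_i+w_i,\qquad i\in D,$$
where the $w_i$ are independent standard Gaussian vectors. Generation runs from $t=0$ to $t=\infty$. Standard diffusion is isotropic, meaning that all $t_i$ are equal. Unequal values cover masking and inpainting. We write $t(U)=\sum_{i\in U\cap D}t_i$.

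**Condition 3.1 (Bounded Ancestry).** Every node has at most $k$ ancestors and between $2$ and $q$ states. Embeddings have norm at most $1$, and distinct states of a token have embeddings at distance at least $\rho>0$.

**Condition 3.2 (Generic Mechanisms).** The tables $\theta_v$ are drawn independently. Each has density at most $M$ with respect to the uniform distribution on its polytope of tables.

**Discussion on the conditions.** Condition 3.1 amounts to bounded depth and bounded in-degree. The number of concepts and their numbers of children are unrestricted. Some depth bound is needed, because influence decays along long chains. Condition 3.2 plays the role of faithfulness. It covers the Dirichlet(1) tables used in the experiments of [1], and random perturbations of fixed size around arbitrary tables. The tables are drawn once and then define the data distribution.

**Notation.** The symbols $P$ and $E$ refer to the data for fixed tables, while $\mathbb E_\theta$ averages over the tables. We write $\mathrm{err}(A\mid B)$ for the least probability of error in guessing $A$ from $B$. Positive constants $c,C$ may change from line to line. They depend only on $(k,q,\rho,M)$ and, in Section 5, on the prompt parameters $b$ and $r$.

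**Objectives.** From $\mathcal G$ and $t$, we aim to determine:

1. what $y$ and its denoiser retain about $z$;
2. what distribution results from switching on a prompt at $t$.

## 4 Identification of Concepts by Denoising

### 4.1 The Max-Flow Law

**Definition 4.1 (Concept Flow).** For $L\subseteq V\setminus\{v\}$, let $\mathrm{De}_L(v)$ be the set of nodes reachable from $v$ by directed paths that avoid $L$. Define
$$\kappa_t(v)=\min_{L\subseteq V\setminus\{v\}}\big\{|L|+t(\mathrm{De}_L(v))\big\},\qquad \tau_t(v)=t(\mathrm{De}(v)).$$

By the max-flow min-cut theorem, $\kappa_t(v)$ is the largest total weight of directed paths from $v$ to tokens, subject to two constraints:

- the paths meeting any node $u\ne v$ weigh at most $1$ in total;
- the paths ending at any token $i$ weigh at most $t_i$ in total.

The flow is nondecreasing in $t$. Directly from the definition,
$$\min(1,\kappa_t)=\min(1,\tau_t),\qquad \kappa_{st}\ge s\kappa_t\quad(0\le s\le1).\tag{1}$$
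Its noiseless limit $\kappa_\infty(v)$ is the size of a smallest vertex cut between $v$ and the tokens, and is infinite if $v$ is a token.

Let $\bar x=E[x\mid y]$ be the optimal denoiser. For any denoiser $\hat x(y)$, let
$$\mathcal L_v(\hat x)=\sum_{i\in\mathrm{De}(v)\cap D}t_i\,E\|\hat x_i-\bar x_i\|^2$$
be its excess score-matching loss on the tokens below $v$.

**Theorem 4.2 (Max-Flow Law).** *Assume Conditions 3.1 and 3.2. For every $v$ and $t$, with $\kappa=\kappa_t(v)$:*

*(i) Recoverability:* $\ c\,e^{-C\kappa}\le\mathbb E_\theta\,\mathrm{err}(z_v\mid y)\le C\,e^{-c\kappa}$.

*(ii) Visibility:* $\ c\min(1,\kappa)\le\mathbb E_\theta\,I(z_v;y\mid z_{\mathrm{Pa}(v)})\le C\min(1,\kappa)$.

*(iii) Representation: if $\kappa>0$, then with probability at least $1-Ce^{-c\kappa}$ over the tables, every denoiser satisfies*
$$\mathrm{err}(z_v\mid\hat x)\le C\big(e^{-c\kappa}+\mathcal L_v(\hat x)/\kappa\big).$$

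**Discussion.** A concept is recoverable exactly when its flow is large. It is invisible, beyond what its parents imply, exactly when its flow is small. Part (iii) applies to any internal representation from which $\hat x$ is computed. It is achieved by a nearest-prototype probe that does not depend on the denoiser.

**Proof sketch.** Tokens on disjoint paths from $v$ need not be independent, since other ancestors may influence many of them. We call the amount of flow ending below a node its load. Each token has at most $k$ ancestors, so a constant share of the flow sees a large gap between heavy and light loads. The heavy nodes are few enough for a union bound over their joint states. The light nodes are weak enough for concentration, both over their tables and over their states. Appendix A2 gives the proof.

### 4.2 Nothing Else Survives

Theorem 4.2 concerns one concept at a time. Many faint concepts might still combine into a global feature that survives the noise. The next theorem excludes this for all tables.

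**Theorem 4.3 (Completeness).** *Assume Condition 3.1. Let $S$ be ancestral, suppose $\tau_t(u)\le\tau$ for all $u\notin S$, and put $B=\frac k2(e^{4\tau}-1)$.*

*(i) Every discrete feature $\psi=\psi(z)$ satisfies* $\ \mathrm{err}(\psi\mid z_S)\le2(1+B)\,\mathrm{err}(\psi\mid y)$.

*(ii) For $A\subseteq V$, every $f=f(z_A)$ with values in a Euclidean unit ball satisfies*
$$E\big\|E[f\mid y]-E[f\mid z_S]\big\|^2\le B+4\sum_{u\in S\cap\mathrm{An}(A)}\mathrm{err}(z_u\mid y).$$

The set $S=\{u:\tau_t(u)>\tau\}$ is always ancestral, so the theorem applies at every noise level.

**Corollary 4.4 (Level-wise Identification).** *Let two models satisfy Condition 3.1 and have the same law of $x$. Suppose their ancestral sets $S$ and $S'$ satisfy the hypothesis of Theorem 4.3 at the same $t$ with $\tau=1$. Suppose also that $z_S$ and $z'_{S'}$ can each be guessed from $y$ with error at most $\varepsilon$. Then, under any coupling with a common $x$, each can be guessed from the other with error at most $C\varepsilon$.*

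**Discussion.** Suppose the flow is large on $S$ and small outside it. Theorem 4.3(ii) with $f=x_i$ says that each token of the denoiser's output is nearly a function of $z_S$. Theorem 4.2(iii) says that the output determines each concept in $S$. This is the correspondence proposed in [1]. Corollary 4.4 adds that $z_S$ is determined by the image distribution, up to relabeling and a small error. For generic tables, the mean error of guessing $z_S$ from $y$ is at most $C\sum_{u\in S}e^{-c\kappa_t(u)}$.

**Example (overlapping pyramid).** Take levels $h=0,\dots,T$ and an integer $\beta\ge2$. Level $h$ has $3\beta^{T-h}$ cyclically indexed nodes, and level $0$ consists of the tokens. Node $j$ has parents $\lfloor j/\beta\rfloor$ and $\lfloor j/\beta\rfloor+1$ in the next level, so every child is shared. One may add any edges from nodes to their descendants, which creates triangles.

Each node has at most three ancestors per level, so $k\le3T+1$. A node $v$ at level $h$ has $\tau_t(v)\le3t\beta^h$. For $h\ge1$, spreading flow evenly over its $\beta$-ary subtree gives $\kappa_t(v)\ge\min(\beta,t\beta^h)$. At $t=\beta^{1/2-h}$, the flow is therefore at least $\sqrt\beta$ on levels $h,\dots,T$ and at most $3/\sqrt\beta$ below. As $\beta\to\infty$, this noise level identifies exactly the levels from $h$ upward.

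## 5 Prompts as Interventions

### 5.1 One Prompt

**Timed prompts.** A prompt on $v$ is a caption that accompanies an image with probability $\ell=\ell(z_v)$, normalized so that $\max\ell=1$. It is *soft* if $\min\ell=b\in(0,1)$, and *hard* if $\ell$ is the indicator of one state.

We study the stochastic reverse process with exact scores, whose transitions are the conditional laws of the forward process. We run it without the prompt until $t$ and with the prompt afterwards. The resulting concepts have law
$$Q_t(z)=\int P(z\mid y,\text{caption})\,P(dy).\tag{2}$$
This is the adjustment formula, with the noisy image as the covariate. We compare it with three laws:
$$P^{\rm see}=\frac{\ell}{E\ell}\,P,\qquad P^{\rm do}=\frac{\ell}{E[\ell\mid z_{\mathrm{Pa}(v)}]}\,P,\qquad P^{\rm none}=P.$$
The first is conditioning. The second reweights the mechanism of $v$ and leaves all other mechanisms unchanged. For a hard prompt it is $P(\cdot\mid\mathrm{do}(z_v=a))$. For example, asking for an umbrella makes rain more likely under $P^{\rm see}$, but not under $P^{\rm do}$.

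**Theorem 5.1 (Prompt Timing).** *Assume Conditions 3.1 and 3.2, and let $\ell$ be a soft prompt on $v$. Define*
$$\delta^{\rm see}=\max_{u\in\mathrm{An}(v)}\min(1,\kappa_t(u)),\qquad\delta^{\rm none}=e^{-\kappa_t(v)},$$
$$\delta^{\rm do}=\max\Big\{\min(1,\kappa_t(v)),\ \max_{p\in\mathrm{Pa}(v)}e^{-\kappa_t(p)}\Big\},$$
*where an empty maximum is zero. For each $\bullet\in\{\mathrm{see},\mathrm{do},\mathrm{none}\}$,*
$$c\,(\delta^\bullet)^C\le\mathbb E_\theta\,\mathrm{TV}(Q_t,P^\bullet)\le C\,(\delta^\bullet)^c.$$

Along any sequence of models with fixed constants, this gives the following equivalences.

| In the limit, the prompt | if and only if |
|---|---|
| conditions on $v$ | $\kappa_t(u)\to0$ for all $u\in\mathrm{An}(v)$ |
| intervenes on $v$ | $\kappa_t(v)\to0$ and $\kappa_t(p)\to\infty$ for all $p\in\mathrm{Pa}(v)$ |
| has no effect | $\kappa_t(v)\to\infty$ |

**Discussion.** The distance is taken over all concepts and tokens jointly, yet the bounds do not depend on their number. Only $v$ needs a caption. Its parents may be unnamed and unknown.

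The same equivalences hold for the law of the image alone, provided $\kappa_\infty\to\infty$ for $v$ and its parents. This proviso says that these concepts can be read from a clean image.

**Proof sketch.** Each target law has density $\ell/\varphi$ for some function $\varphi(z)$. An identity shows that $Q_t$ is close to the target exactly when the propensity score $E[\ell\mid y]$ is close to $\varphi$. For the intervention, the squared gap splits into two nonnegative terms. One measures leakage of $v$ into $y$, and the other measures uncertainty about the parents. The two biases therefore cannot cancel. Appendix A4 gives the proof.

### 5.2 Joint Interventions and Edge Directions

Now let the noise be isotropic, and let $m(v)=|\mathrm{De}(v)\cap D|$. Define
$$K(v)=\min_{p\in\mathrm{Pa}(v)}\kappa_{1/m(v)}(p),$$
with $K(v)=\infty$ for a root. This is the least flow of a parent at the moment when $v$ becomes visible. It depends only on the graph.

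**Theorem 5.2 (Causal Generation).** *Assume Conditions 3.1 and 3.2. For $1\le K<\infty$, put $t_v=1/(\sqrt K\,m(v))$.*

*(i) Along a sequence of models with fixed constants, a soft prompt on $v$ can be timed so that $\mathbb E_\theta\mathrm{TV}(Q_t,P^{\rm do})\to0$ if and only if $K(v)\to\infty$.*

*(ii) Let $v_1,\dots,v_r$ be distinct nodes with $K(v_j)\ge K$. Switch on a hard or soft prompt $\ell_j$ for $v_j$ at time $t_{v_j}$, and leave it on. The generated law is within expected total variation $CK^{-c}$ of the joint intervention*
$$P\cdot\prod_{j=1}^r\frac{\ell_j}{E[\ell_j\mid z_{\mathrm{Pa}(v_j)}]}.$$

*(iii) Call a soft prompt effective at $t$ if $\mathrm{TV}(Q_t,P)>1/K$, and suppose $K(v)\ge K$. With probability at least $1-CK^{-c}$, a soft prompt on $v$ is effective at $t_v$, while soft prompts on its parents are effective at no $t\ge t_v$.*

**Discussion.** Parts (iii) and (ii) justify the two stages of the procedure in [1, Section 7.1]. The last effective step orients the edges into $v$, including edges that Markov equivalence leaves undirected. Correctly timed prompts then produce interventions. In the pyramid, $K(v)\ge\beta/3$ for every node.

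Obtaining interventions from observational data always requires a causal assumption. Part (i) identifies the assumption on which prompt timing relies.

**Example (a reversed edge).** Let $p\to v$. Give $v$ its own $n^2$ token children and $p$ its own $n$ token children. Both concepts are recoverable from the clean image as $n\to\infty$. At $t=n^{-3/2}$, however, $\kappa_t(v)=\sqrt n$ and $\kappa_t(p)\le2$. The expected effect of a prompt on the child tends to zero, while that of a prompt on the parent does not. The last-effective-step test then ranks the child above its parent. Moreover $K(v)\le2$, so no isotropic timing makes a soft prompt on $v$ an intervention in the limit.

## 6 Conclusion

For discrete hierarchies with bounded ancestry, one maximum flow determines which concepts a denoiser represents and whether a prompt conditions, intervenes or fails. This proves the interpretation of diffusion in [1] under explicit graphical conditions and shows where it breaks down.

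**Limitations.** The upper and lower exponents agree only up to constants, which deteriorate quickly with $k$. Condition 3.2 excludes shared mechanisms. Corollary 4.4 identifies blocks of concepts approximately, rather than individual concepts exactly. All results concern population distributions, and Section 5 assumes exact scores. We do not analyze training.

# Appendix

## A1 Auxiliary Lemmas

We represent each $z_u$ as a function of its parents and an independent exogenous variable. For ancestral $H$, conditioning on $z_H=h$ amounts to clamping these values and running the other mechanisms. We take this as the definition when $h$ has probability zero. Let $\eta_u$ be the smallest entry of $\theta_u$.

We use two standard inequalities for a function $F$ of independent arguments [26].

- *McDiarmid.* If changing argument $u$ changes $F$ by at most $d_u$, then $Ee^{s(F-EF)}\le\exp(s^2\sum_u d_u^2/8)$. Each tail at distance $a$ therefore has probability at most $\exp(-2a^2/\sum_u d_u^2)$.
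- *Efron–Stein.* If $F^u$ is obtained by resampling argument $u$, then $\mathrm{Var}\,F\le\frac12\sum_uE(F-F^u)^2$.

We also use that the likelihood ratio of $N(\mu',I)$ to $N(\mu,I)$ has second moment $e^{\|\mu-\mu'\|^2}$ under the latter law.

**Lemma A1 (Anti-concentration).** *Let $F\not\equiv0$ be a vector-valued polynomial in at most $2k$ tables, of degree at most two in each. Let $F^*$ be the maximum of $\|F\|$ over all tables. Then*
$$\Pr\nolimits_\theta(\|F\|\le\varepsilon F^*)\le C\varepsilon^{1/(4k)},\qquad\mathbb E_\theta\|F\|^2\ge c\,(F^*)^2.$$
*Moreover, $\Pr_\theta(\eta_u\le\varepsilon)\le C\varepsilon^{1/(4k)}$ and $\mathbb E_\theta\eta_u\ge c$.*

*Proof.* Projecting onto the direction of a maximal value reduces the claim to real $F$. The Remez inequality of [25] states that a polynomial of degree at most $d$ on a convex body $\Theta\subset\mathbb R^n$ satisfies
$$\max_\Theta|F|\le\Big(\frac{4n\,\mathrm{vol}\,\Theta}{\mathrm{vol}\,A}\Big)^d\sup_A|F|$$
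for every measurable $A\subseteq\Theta$ of positive volume. Take $d=4k$, $n\le2kq^k$ and $A=\{|F|\le\varepsilon F^*\}$. Then $A$ has relative volume at most $4n\varepsilon^{1/(4k)}$. The joint density is at most $M^{2k}$, which proves the first bound.

For $\eta_u$, apply this to each entry of $\theta_u$ and take a union bound. The expectation bounds follow by fixing a small $\varepsilon$. ∎

**Lemma A2 (Cut Bound).** *Let the measurable sets $A_a$, $a\in\Omega_v$, cover the space of noisy images. For all tables and all $L\subseteq V\setminus\{v\}$,*
$$P(y\in A_{z_v})\ge q^{-2}\,e^{-t(\mathrm{De}_L(v))}\prod_{u\in L\cup\{v\}}\eta_u.$$

*Proof.* Let $\bar P$ be the model in which the nodes of $L\cup\{v\}$ are replaced by uniform roots. Then $P(z)\ge\bar P(z)\prod_{u\in L\cup\{v\}}\eta_u$ for every $z$.

In the modified graph, the descendants of $v$ form $U=\mathrm{De}_L(v)$. Let $y^\circ$ be $y$ with the signal removed on $U$. Under $\bar P$, it is independent of the uniform variable $z_v$. The covering property gives $\bar P(y^\circ\in A_{z_v})\ge1/q$.

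For each $z$, Cauchy–Schwarz gives
$$P(y^\circ\in A_{z_v}\mid z)^2\le e^{t(U)}P(y\in A_{z_v}\mid z).$$
Averaging over $\bar P$ and using Jensen's inequality gives $\bar P(y\in A_{z_v})\ge q^{-2}e^{-t(U)}$. ∎

**Lemma A3 (Visibility).** *Let $(U,W)$ be either $(\{v\},\mathrm{Pa}(v))$ or $(\mathrm{An}(v),\emptyset)$. Put $N=V\setminus\mathrm{De}(U)$ and $s=t(\mathrm{De}(U))$. For $\ell:\Omega_v\to[0,1]$, put $\omega=\max\ell-\min\ell$ and $\xi=\ell-E[\ell\mid z_W]$.*

*(a) For all tables, $I(z_v;y\mid z_W)\le s/2$ and $E\big[E[\xi\mid y,z_N]^2\big]\le s/4$.*

*(b) $\mathbb E_\theta E\big[E[\xi\mid y]^2\big]\ge c\,\omega^2\min(1,s)$.*

*Proof.* (a) In both cases $W\subseteq N$, and $z_v$ is independent of $z_N$ given $z_W$. Hence
$$I(z_v;y\mid z_W)\le I(z_v;y\mid z_N)\le I(z;y\mid z_N).$$
Removing the signal on $\mathrm{De}(U)$ gives a Gaussian law that depends only on $z_N$. The KL divergence of $P(y\mid z)$ from this law is at most $s/2$, which bounds the last term. Since $E[\ell\mid z_N]=E[\ell\mid z_W]$, Pinsker's inequality gives the second claim.

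(b) With sums over the tokens in $\mathrm{De}(U)$, put
$$g_i=E[\xi x_i],\qquad J=\sum_it_i\|g_i\|^2,\qquad T=\sum_i\sqrt{t_i}\,\langle g_i,y_i\rangle.$$
Then $E[\xi T]=J$ and $ET^2\le J+(\sum_it_i\|g_i\|)^2\le J(1+s)$. By Cauchy–Schwarz,
$$E\big[E[\xi\mid y]^2\big]\ge J/(1+s).$$
It remains to show that $\mathbb E_\theta\|g_i\|^2\ge c\omega^2$.

The vector $g_i$ is a polynomial in the tables of $\mathrm{An}(v)\cup\mathrm{An}(i)$, of degree at most two in each. Let $u$ be the last common ancestor of $v$ and $i$ in a topological order. In the first case, $u=v$. Choose directed paths from $u$ to $v$ and from $u$ to $i$. They meet only at $u$.

Let $u$ ignore its parents and encode a fair bit, and let each later node on the two paths copy this bit. At $v$, encode the bit by a maximizer and a minimizer of $\ell$. For these tables, $\|g_i\|\ge\omega\rho/4$. Lemma A1 completes the proof. ∎

## A2 Proof for Theorem 4.2

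**Lower bound in (i).** For an estimator $\hat z(y)$, apply Lemma A2 with $A_a=\{\hat z\ne a\}$ and a minimizing set $L$. By independence of the tables and Lemma A1,
$$\mathbb E_\theta\,\mathrm{err}(z_v\mid y)\ge q^{-2}c^{|L|+1}e^{-t(\mathrm{De}_L(v))}\ge c\,e^{-C\kappa}.$$

**Part (ii).** Lemma A3(a) bounds the information by $\min(\log q,\tau_t(v)/2)$. For the lower bound, let $\ell$ be the indicator of one state and take the first case of Lemma A3. Pinsker's and Jensen's inequalities give
$$I(z_v;y\mid z_{\mathrm{Pa}(v)})\ge2E\big[E[\xi\mid y,z_{\mathrm{Pa}(v)}]^2\big]\ge2E\big[E[\xi\mid y]^2\big].$$
Now use Lemma A3(b) and (1).

**Part (iii) and the upper bound in (i).** The upper bound follows from (iii) with $\hat x=\bar x$. Let $R\ge2k(k+1)$ be a constant, fixed in Step 4. We may assume $\kappa\ge R^{k+1}$, since otherwise both claims hold by enlarging $C$.

*Step 1: a gap in the loads.* Take weighted paths of total weight $\kappa$ as in Section 4.1. Let $f_i\le t_i$ be the weight ending at token $i$. Define the load
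$$\lambda(u)=\sum_{i\in\mathrm{De}(u)\cap D}f_i.$$
Then $\lambda(v)=\kappa$ and $\sum_u\lambda(u)\le k\kappa$. Loads do not increase along edges.

For each token, at least one of the $k+1$ intervals $[R^j,R^{j+1})$, $0\le j\le k$, contains no load of an ancestor. So for some $\Lambda=R^j$, paths of total weight at least $\kappa/(k+1)$ end at tokens with no ancestor load in $[\Lambda,R\Lambda)$. Keep only these paths.

Put $H=\{u:\lambda(u)\ge R\Lambda\}$ and $n=\kappa/\Lambda$. The set $H$ is ancestral and contains $v$. Also,
$$n\ge\kappa/R^k,\qquad |H|\le kn/R\le\kappa/(2k+2).\tag{3}$$
Discard the paths that meet $H\setminus\{v\}$. They weigh at most $|H|$, so the remaining weight is at least $\kappa/(2k+2)\ge\kappa/(4k)$.

Let $\alpha_i$ be the fraction of the remaining weight that ends at $i$, and put $a_u=\sum_{i\in\mathrm{De}(u)\cap D}\alpha_i$. Then
$$\alpha_i\le4kf_i/\kappa\le4kt_i/\kappa.\tag{4}$$
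If $u\notin H$ and $a_u>0$, then $\lambda(u)<\Lambda$, so $a_u\le4k/n$. Moreover $\sum_ua_u\le k$. With $\sigma^2=4k^2/n$, we obtain
$$\sum_{u\notin H}a_u^2\le\sigma^2,\qquad\sum_{i:\alpha_i>0}\frac{\alpha_i^2}{t_i}\le\frac{4k}\kappa\le\sigma^2.\tag{5}$$
From now on we use only tokens with $\alpha_i>0$, and the inner product $\langle g,g'\rangle_\alpha=\sum_i\alpha_i\langle g_i,g_i'\rangle$.

*Step 2: the prototypes are separated.* For each joint state $h$ of $H$, put $\mu^h=E[x\mid z_H=h]$. Fix $h,h'$ with $h_v\ne h'_v$. The vector $\mu_i^h-\mu_i^{h'}$ depends only on the tables of $\mathrm{An}(i)\setminus H$ and is affine in each.

There is a path from $v$ to $i$ that avoids $H\setminus\{v\}$. Tables that copy the bit $1[z_v=h_v]$ along this path give $\|\mu_i^h-\mu_i^{h'}\|\ge\rho$. If $i=v$, this holds for all tables. By Lemma A1, there is a constant $\gamma>0$, independent of $R$, such that
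$$\mathbb E_\theta\|\mu^h-\mu^{h'}\|_\alpha^2\ge2\gamma.$$

Changing $\theta_u$ changes this squared distance by at most $4a_u$, and not at all if $u\in H$. By McDiarmid's inequality, (5) and a union bound,
$$\|\mu^h-\mu^{h'}\|_\alpha^2\ge\gamma\quad\text{whenever }h_v\ne h'_v,\tag{6}$$
except on a set of tables of probability at most $q^{2|H|}e^{-\gamma^2/(8\sigma^2)}$.

*Step 3: decoding.* Fix tables that satisfy (6). Given $\hat x$, choose $\hat h$ to minimize $\|\hat x-\mu^h\|_\alpha$, and output $\hat h_v$. Write $\mu=\mu^{z_H}$ and define the seminorm
$$\|g\|_*=\max_h|\langle\mu^h,g\rangle_\alpha|\le\|g\|_\alpha.$$
If $\hat h_v\ne z_v$, then
$$\gamma\le\|\mu^{\hat h}-\mu\|_\alpha^2\le2\langle\hat x-\mu,\mu^{\hat h}-\mu\rangle_\alpha\le4\|\hat x-\mu\|_*.$$
Put $\tilde y_i=y_i/\sqrt{t_i}$. An error thus forces one of the four terms in
$$\hat x-\mu=(\hat x-\bar x)+(\bar x-\tilde y)+(\tilde y-x)+(x-\mu)$$
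to have seminorm at least $\gamma/16$.

For the first term, Markov's inequality and (4) bound the probability by $1024k\,\mathcal L_v(\hat x)/(\gamma^2\kappa)$.

For each fixed $h$, the inner product of $\mu^h$ with each of the other three terms has moment generating function at most $e^{s^2\sigma^2/2}$:

- For $\tilde y-x$, it is a centered Gaussian with variance at most $\sigma^2$, by (5).
- For $\bar x-\tilde y=E[x-\tilde y\mid y]$, apply conditional Jensen to the previous case.
- For $x-\mu$, condition on $z_H$. The inner product is then centered, and the exogenous variable of $u\notin H$ changes it by at most $2a_u$. Apply McDiarmid's inequality and (5).

A union bound gives
$$P(\hat h_v\ne z_v)\le\frac{1024k}{\gamma^2}\,\frac{\mathcal L_v(\hat x)}{\kappa}+6q^{|H|}e^{-\gamma^2/(512\sigma^2)}.\tag{7}$$

*Step 4: the choice of $R$.* Put $c_0=\gamma^2/(4096k^2)$, so that $\gamma^2/(512\sigma^2)=2c_0n$. Choose $R\ge2k(k+1)$ with $2k\log q/R\le c_0$. By (3), $q^{2|H|}\le e^{c_0n}$. Both the exceptional probability in Step 2 and the last term of (7) are then at most
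$$6e^{-c_0n}\le6e^{-c_0\kappa/R^k}.\qquad∎$$

## A3 Proof for Theorem 4.3 and Corollary 4.4

For a vector-valued $f(z)$, put $f^\circ=f-E[f\mid z_S]$. We first prove
$$E\big\|E[f^\circ\mid y,z_S]\big\|^2\le\frac B{1+B}\,E\|f^\circ\|^2.\tag{8}$$

Condition throughout on a value of $z_S$. Let $g(y)$ be real and square integrable, and put $G(z)=E[g\mid z]$. For $u\notin S$, obtain $z^u$ by resampling the exogenous variable of $u$. Then $z^u$ and $z$ differ only on $\mathrm{De}(u)$.

The likelihood ratio of $P(y\mid z^u)$ to $P(y\mid z)$ depends only on $y_{\mathrm{De}(u)}$. It has mean one and variance at most $e^{4\tau}-1$. By Cauchy–Schwarz,
$$(G(z^u)-G(z))^2\le(e^{4\tau}-1)\,\mathrm{Var}\big(E[g\mid y_{\mathrm{De}(u)},z]\,\big|\,z\big).$$

Next we use the variance-drop argument of [27]. Given $z$, the $y_i$ are independent, so $g$ has an orthogonal Hoeffding decomposition $\sum_{T\subseteq D}g_T$. The variance on the right equals
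$$\sum_{\emptyset\ne T\subseteq\mathrm{De}(u)\cap D}E[g_T^2\mid z].$$
Each nonempty $T$ lies in at most $k$ of the sets $\mathrm{De}(u)$. These variances therefore sum over $u$ to at most $k\,\mathrm{Var}(g\mid z)$. The Efron–Stein inequality gives
$$\mathrm{Var}\,G\le B\,E\,\mathrm{Var}(g\mid z)=B(\mathrm{Var}\,g-\mathrm{Var}\,G).$$

Thus $g\mapsto E[g\mid z]$ has squared norm at most $B/(1+B)$ on centered functions. So does its adjoint $f\mapsto E[f\mid y]$. Applying this to each coordinate and averaging over $z_S$ proves (8).

**Part (i).** Write $\mathrm{Var}$ for the trace of the covariance. By (8),
$$E\,\mathrm{Var}(f\mid y)\ge E\,\mathrm{Var}(f\mid y,z_S)\ge\frac{E\,\mathrm{Var}(f\mid z_S)}{1+B}.$$
Let $f$ be the one-hot encoding of $\psi$. Any probability vector $p$ satisfies
$$1-\max_ap_a\le1-\sum_ap_a^2\le2(1-\max_ap_a).$$
Hence, for any variable $Y$, the quantity $E\,\mathrm{Var}(f\mid Y)$ lies between $\mathrm{err}(\psi\mid Y)$ and $2\,\mathrm{err}(\psi\mid Y)$. This proves (i).

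**Part (ii).** Put $F=E[f\mid z_S]$. The decomposition
$$E[f\mid y]-F=E[f^\circ\mid y]+(E[F\mid y]-F)$$
is orthogonal. The first term has mean square at most $B$, by (8) and Jensen's inequality. The function $F$ depends only on $z_{S\cap\mathrm{An}(A)}$. Evaluating it at the best guesses of these variables bounds the mean square of the second term by $4\sum_{u\in S\cap\mathrm{An}(A)}\mathrm{err}(z_u\mid y)$. ∎

**Corollary 4.4.** Let $\psi(x)$ be the best guess of $z'_{S'}$ from $x$. Its error is at most $\varepsilon$, because $y$ is a randomized function of $x$. Hence $\mathrm{err}(\psi(x)\mid y)\le2\varepsilon$.

This last bound depends only on the law of $(x,y)$, so it also holds in the first model. Part (i) gives $\mathrm{err}(\psi(x)\mid z_S)\le4(1+B)\varepsilon$. Therefore $\mathrm{err}(z'_{S'}\mid z_S)\le(5+4B)\varepsilon$. The other direction is symmetric. ∎

## A4 Proof for Theorem 5.1

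**Reduction to the propensity score.** Put $\pi=E[\ell\mid y]$. By Bayes' rule and (2), $Q_t$ has density $\ell\,E[1/\pi\mid z]$ with respect to $P$. The three targets have density $\ell/\varphi$, where $\varphi$ is respectively $E\ell$, $E[\ell\mid z_{\mathrm{Pa}(v)}]$ and $\ell$. In each case $E\varphi=E\pi$, and both $\varphi$ and $\pi$ take values in $[b,1]$.

Put $\Delta=E[1/\pi\mid z]-1/\varphi$, so that $\mathrm{TV}(Q_t,P^\bullet)=\frac12E[\ell|\Delta|]$. Using $E\varphi=E\pi$,
$$E(\pi-\varphi)^2\le E\frac{(\pi-\varphi)^2}{\pi}=E\Big[\frac{\varphi^2}\pi-\varphi\Big]=E[\varphi^2\Delta]\le E|\Delta|.$$
Also $E|\Delta|\le b^{-2}E|\pi-\varphi|$. Therefore
$$\frac b2\,E(\pi-\varphi)^2\le\mathrm{TV}(Q_t,P^\bullet)\le\frac1{2b^2}\big(E(\pi-\varphi)^2\big)^{1/2}.\tag{9}$$
It now suffices to bound $\mathbb E_\theta E(\pi-\varphi)^2$ above and below by constant multiples of powers of $\delta^\bullet$.

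**Conditioning.** Here $\pi-\varphi=E[\xi\mid y]$, with $\xi$ as in the second case of Lemma A3. That lemma shows that $\mathbb E_\theta E(\pi-\varphi)^2$ is within constant factors of $\min(1,s)$. Furthermore,
$$\max_{u\in\mathrm{An}(v)}\tau_t(u)\le s\le k\max_{u\in\mathrm{An}(v)}\tau_t(u).$$
By (1), $\min(1,s)$ is within constant factors of $\delta^{\rm see}$.

**No effect.** Here $E(\pi-\varphi)^2=E\,\mathrm{Var}(\ell\mid y)\le\mathrm{err}(z_v\mid y)$. Theorem 4.2(i) gives the upper bound.

The sets $A_a=\{|\pi-\ell(a)|\ge(1-b)/2\}$ cover the space, since $\ell$ takes both values $b$ and $1$. For every $L\subseteq V\setminus\{v\}$, Lemma A2 gives
$$E(\pi-\ell)^2\ge c\,e^{-t(\mathrm{De}_L(v))}\prod_{u\in L\cup\{v\}}\eta_u.\tag{10}$$
For a minimizing $L$, the right side has expectation at least $c\,e^{-C\kappa_t(v)}$.

**Intervention.** Let $\xi=\ell-\varphi$, as in the first case of Lemma A3. By orthogonality,
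$$E(\pi-\varphi)^2=E\big[E[\xi\mid y]^2\big]+E\,\mathrm{Var}(\varphi\mid y).$$
By Lemma A3 and (1), the first term has expectation within constant factors of $\min(1,\kappa_t(v))$. The second is at most $\sum_{p\in\mathrm{Pa}(v)}\mathrm{err}(z_p\mid y)$. Theorem 4.2(i) completes the upper bound.

For the remaining lower bound, fix a parent $p$. Let $\zeta$ be the least distance between the values of $\varphi$ at two distinct parent configurations. Rounding $E[\varphi\mid y]$ to the nearest such value gives an estimator of $z_p$. Hence
$$E\,\mathrm{Var}(\varphi\mid y)\ge\frac{\zeta^2}4\,\mathrm{err}(z_p\mid y)\ge\frac{\zeta^2}{4q^2}\,e^{-t(\mathrm{De}_L(p))}\prod_{u\in L\cup\{p\}}\eta_u,$$
where $L$ attains $\kappa_t(p)$ and the last step is Lemma A2.

Each difference defining $\zeta$ is linear in $\theta_v$ and has maximum $1-b$. By Lemma A1, both $\zeta$ and $\eta_v$ exceed a positive constant with probability at least $1/2$. The other tables are independent of $\theta_v$. So the right side has expectation at least $c\,e^{-C\kappa_t(p)}$, whether or not $v\in L$. ∎

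**The image alone.** Let $\hat\varphi(x)$ be the best guess of $\varphi$ from $x$. The quantity $E[1/\pi\mid z]$ is a function of $x$, and hence so is
$$\chi=\mathrm{sign}\big(E[1/\pi\mid z]-1/\hat\varphi\big).$$
Since $|\ell\Delta|\le1/b$, the distance between the two image laws is at least
$$\tfrac12E[\chi\,\ell\Delta]\ge\mathrm{TV}(Q_t,P^\bullet)-\mathrm{err}(\varphi\mid x)/b.$$
It is also at most $\mathrm{TV}(Q_t,P^\bullet)$. Letting $t\to\infty$ in Theorem 4.2(i) gives
$$\mathbb E_\theta\,\mathrm{err}(\varphi\mid x)\le C\sum_{u\in\mathrm{Pa}(v)\cup\{v\}}e^{-c\kappa_\infty(u)}.$$
This proves the claim about images that follows Theorem 5.1.

## A5 Proof for Theorem 5.2

If $K(v)\ge K$, then (1) gives
$$\tau_{t_v}(v)=K^{-1/2},\qquad\kappa_{t_v}(p)\ge\sqrt K\quad\text{for all }p\in\mathrm{Pa}(v).\tag{11}$$

**Part (ii).** Order the prompts by switching time, breaking ties topologically. Since $m$ does not increase along edges, no $v_i$ with $i<j$ is a descendant of $v_j$. Let $y^j$ be the noisy image at time $t_{v_j}$. Under $P$, the sequence $z\to y^r\to\dots\to y^1$ is a Markov chain. Define
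$$\Pi_j=\ell_1\cdots\ell_j,\qquad\pi_j=\frac{E[\Pi_j\mid y^j]}{E[\Pi_{j-1}\mid y^j]},\qquad\varphi_j=E[\ell_j\mid z_{\mathrm{Pa}(v_j)}],$$
with $\Pi_0=1$. The tables are almost surely positive. Then $\pi_j>0$ and $\varphi_j\ge\eta:=\min_i\eta_{v_i}$.

After the $j$th switch, the sampler uses the reverse transitions of the law proportional to $\Pi_jP$. Relative to $P$, its step from $y^j$ to $y^{j+1}$ has density $E[\Pi_j\mid y^{j+1}]/E[\Pi_j\mid y^j]$. Its last step has density $\Pi_r/E[\Pi_r\mid y^r]$.

Multiplying these densities, the generated law of $(z,y^1,\dots,y^r)$ has density $\prod_j\ell_j/\pi_j$. The joint intervention, followed by forward noising, has density $\prod_j\ell_j/\varphi_j$. Their distance, which bounds the distance between the laws of $z$, is
$$E\Big[\prod_j\frac{\ell_j}{\varphi_j}\,\Big(1-\prod_j\frac{\varphi_j}{\pi_j}\Big)_+\Big]\le\eta^{-r-1}\sum_jE\big[\Pi_{j-1}|\pi_j-\varphi_j|\big].\tag{12}$$
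Here we used $(1-\prod_ja_j)_+\le\sum_j(1-a_j)_+$ for $a_j\ge0$, together with $(1-\varphi_j/\pi_j)_+\le|\pi_j-\varphi_j|/\eta$ and $\Pi_r\le\Pi_{j-1}$.

Put $\bar\varphi_j=E[\varphi_j\mid y^j]$. By the definition of $\pi_j$,
$$E\big[\Pi_{j-1}|\pi_j-\bar\varphi_j|\big]=E\big|E[\Pi_{j-1}(\ell_j-\bar\varphi_j)\mid y^j]\big|.$$
The factor $\Pi_{j-1}\in[0,1]$ is a function of the nondescendants $z_N$ of $v_j$. The triangle inequality and Lemma A3(a) give
$$\begin{aligned}E\big[\Pi_{j-1}|\pi_j-\varphi_j|\big]&\le E\big|E[\ell_j-\varphi_j\mid y^j,z_N]\big|+2E|\varphi_j-\bar\varphi_j|\\&\le\tfrac12K^{-1/4}+2\Big(\sum_{p\in\mathrm{Pa}(v_j)}\mathrm{err}(z_p\mid y^j)\Big)^{1/2}.\end{aligned}$$
By (11) and Theorem 4.2(i), this has expectation at most $CK^{-1/4}$.

Split according to whether $\eta\le\varepsilon$. Lemma A1 and (12) bound the expected total variation by
$$C\varepsilon^{1/(4k)}+C\varepsilon^{-r-1}K^{-1/4}.$$
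Taking $\varepsilon=K^{-1/(8r+8)}$ proves (ii).

**Part (i).** If $K(v)\to\infty$, apply (ii) with $r=1$ and finite values $K\le K(v)$ that tend to infinity.

Conversely, suppose the expected distance tends to zero. Then $\delta^{\rm do}\to0$ by Theorem 5.1. By (1), $t\,m(v)\to0$, so eventually $t\le1/m(v)$. Monotonicity of the flow gives $K(v)\ge\min_{p\in\mathrm{Pa}(v)}\kappa_t(p)\to\infty$.

**Part (iii).** For the prompt on $v$, apply (9) and (10) with $L=\emptyset$. Since $\tau_{t_v}(v)\le1$, we get $\mathrm{TV}(Q_{t_v},P)\ge c\,\eta_v$. By Lemma A1, this exceeds $1/K$ except with probability $CK^{-c}$.

Now consider a prompt on a parent $p$, and let $y$ be the noisy image at $t_v$. The Bayes error is nonincreasing in $t$, so (9) gives
$$\sup_{t\ge t_v}\mathrm{TV}(Q_t,P)\le\frac{\mathrm{err}(z_p\mid y)^{1/2}}{2b^2}.$$
By (11) and Theorem 4.2(i), the right side has expectation at most $Ce^{-c\sqrt K}$. Markov's inequality and a union bound over the parents finish the proof. ∎
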